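# Multiple Depot Routing with a Fixed Number of Salesmen Reduces to the Metric TSP, Route by Route

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider routing problems in which a fixed number p of salesmen, chosen from any number of depots, must visit a set of destinations. Costs are symmetric and satisfy the triangle inequality. Given any α-approximation algorithm for the TSP and any fixed ε > 0, we compute in polynomial time a list of solutions with the following property. For every feasible solution, some listed solution costs at most α + ε times as much **on every route simultaneously**.

For fixed p, this gives a ratio below 3/2 for the longest route, for the makespan with arbitrary speeds, and for every weighted sum of route costs. Routes may be open or closed, or have prescribed ends. For the total cost of open routes, we also give a (3/2 + ε)-approximation that is fixed-parameter tractable in p.

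**Keywords:** approximation algorithms, multiple depots, Hamiltonian path problem, min-max routing, Pareto sets.

## I. Introduction

Rathinam and Sengupta [10] studied the Generalized Multiple Depot Hamiltonian Path Problem (GMDHPP). There are k depots with one salesman each, n destinations and a constant p. The objective is to

- select at most p salesmen,
- give each a path from his depot so that the paths partition the destinations, and
- minimize the total cost.

They identify two subproblems: *partitioning* the destinations among the salesmen, and *sequencing* each part. The underlying question is whether partitioning makes routing harder to approximate than the Traveling Salesman Problem (TSP).

A bound on total cost answers this only in part. It allows the entire error to fall on one salesman, who may be slow or short of fuel. This paper shows that, for a fixed number of salesmen and metric costs, every salesman can be given essentially the TSP guarantee at once (Theorem III.1). This holds even when the route costs differ by arbitrarily large factors.

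### A. Review of earlier work

**Total cost.** Hoogeveen [5] gave a 3/2-approximation for one salesman with a free end. The ratio 3/2 is claimed for the GMDHPP in [10]. However, the decomposition of the Lagrangian dual used there is false as stated; see the appendix.

Xu and Rodrigues [14] obtained 3/2 for closed tours from a fixed number of depots. Traub, Vygen and Zenklusen [13] reduced the path TSP, and a more general problem with a bounded interface, to the TSP with a loss of ε. Li's reduction for the asymmetric path TSP [8] treats any fixed number of prescribed pairs of ends and includes the symmetric case. We therefore claim no novelty for the ratio α + ε on total cost with fixed p.

For closed tours, fixed-parameter algorithms in the number of depots appear in [2] and [16]. A polynomial-time (1 + 1/√2)-approximation for any number of depots appears in [15].

**Individual routes.** Frederickson, Hecht and Kim [3] split one tour to obtain the ratio α + 1 − 1/p for the longest of p closed routes from a common depot. For two salesmen and α = 3/2, this ratio is 2. Gørtz et al. [4] gave a constant ratio for a common depot and unequal speeds. Both results allow p to be part of the input. We know of no earlier result that attains the TSP ratio for these objectives in general metrics with fixed p ≥ 2.

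### B. Our approach

The *radius* of a walk is the largest distance from its start to one of its vertices. We compare against an unknown solution and distinguish two cases.

1. The sum of the radii is small relative to the total cost. The destinations then fall into identifiable groups of small diameter. One TSP tour per group can be divided among the salesmen in the required proportions (Proposition IV.1).
2. The sum of the radii is large. A constant fraction of the cost then lies on a few long edges, or on edges crossing a chain of sparse cuts (Proposition IV.2). Dynamic programming finds these edges, and we recurse on the remaining pieces.

The fraction in the second case does not depend on the number of pieces. Hence, after a constant number of rounds, only a negligible part of the cost is untreated. The crude algorithm used on this part cannot overload any salesman by much. A final step separates salesmen whose route costs have different orders of magnitude.

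Recursive dynamic programming over sparse cuts is taken from [13] and has its origins in [1]. Tour splitting is from [3], and the rounding of cost vectors is from [9]. Choosing a scale at which balls grow slowly is a familiar device in metric embeddings [7]. Our contribution is the dichotomy on radii and its use to control all routes together.

The running time of the reduction is polynomial but impractical. Section V gives a faster algorithm for the total cost of the GMDHPP. We do not obtain a polynomial-time 3/2-approximation for unrestricted p.

## II. Problem formulation

Let V be a set of N vertices. The costs c(u,v) are nonnegative integers, are symmetric, and satisfy c(v,v) = 0 and the triangle inequality. Let Λ ≥ 2 be the input size.

Fix a deterministic polynomial-time α-approximation algorithm 𝒜 for the metric TSP, with 1 ≤ α ≤ 3/2. Karlin, Klein and Oveis Gharan [6] give such an algorithm with α ≤ 3/2 − 10⁻³⁶.

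A **leg** is a triple (s,t,i), where s,t ∈ V and i ∈ {1,…,p} is the salesman who owns it. We allow s = t. A **task** (W,𝓛) consists of a set W ⊆ V and a multiset 𝓛 of legs.

A **solution** Q of a task gives each leg j a walk Q_j from s_j to t_j, so that the walks together visit W. We write

- ℓ_i(Q) for the **load** of salesman i, which is the total cost of his walks;
- L(Q) = Σ_i ℓ_i(Q) for the total cost;
- ρ_j = max{c(s_j,v) : v on Q_j} for the radius of Q_j;
- R(Q) = Σ_j ρ_j.

Edges of walks are always counted with multiplicity. Every computed solution is shortcut to at most |W| + |𝓛| edges, which increases no load.

In the **itinerary problem**, each salesman is given a sequence of at least two vertices. His route starts at the first, ends at the last, and visits the others in order. Together the routes must visit W. This is the task whose legs are the consecutive pairs of the sequences.

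The GMDHPP becomes an itinerary problem once the selected depots and the last destination of each path are specified. There are N^{O(p)} choices. The specified destinations are removed from W, and shortcutting makes each destination appear exactly once.

Closed tours are handled in the same way. So is the terminal problem of [11], where we also specify each salesman's terminal and first destination.

The algorithm uses three elementary operations.

**Refinement.** To refine a leg (s,t,i), choose a sequence

s = u₀, v₀, u₁, v₁, …, u_h, v_h = t, with h ≥ 0.

The triples (u_g,v_g,i) are new legs. The edges v_g u_{g+1} are **bridges** owned by i. A refinement of 𝓛 refines each leg and divides the new legs into two multisets 𝓛′ and 𝓛″.

Solutions of (W′,𝓛′) and (W″,𝓛″) concatenate, using the bridges, into a solution of (W′ ∪ W″,𝓛). Each resulting load is the sum of the two loads and that salesman's bridge costs.

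**Trimming.** Fix θ > 0. Call two solutions equivalent if, for each salesman, their loads are both zero or lie in the same interval [(1+θ)^h, (1+θ)^{h+1}) with h an integer. To trim a list, keep one solution from each equivalence class. Every discarded solution is matched within a factor 1 + θ on every load.

**The forest solution.** The last operation is the standard doubling heuristic.

**Proposition II.1:** For a task with at least one leg, one can find in polynomial time a solution of total cost at most 3L(Q), for every solution Q.

*Proof:* Find a minimum cost forest on W and the ends of the legs, in which every tree contains an end. Shortcutting Q shows that this forest costs at most L(Q). The direct edges s_jt_j also cost at most L(Q) in total. Double the forest, and insert an Euler tour of each doubled tree into a leg having an end in that tree. ∎

## III. Approximation algorithm for the itinerary problem

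For 0 < ε ≤ 1, set

η = ε/15, γ = η/2304, H = ⌈γ⁻¹ ln(1/η)⌉, θ = η/((N+1)H).

The procedure *approx*(W,𝓛,d) returns a list of solutions. If 𝓛 is empty, it returns the empty solution when W is empty, and no solution otherwise. If d = 0, it returns the forest solution.

In all other cases, let m = |𝓛| and K = ⌈640m³/η⌉, and perform the following steps.

1. **Tour step.** Enumerate a radius from {c(s_j,v) : v ∈ V} for each leg j, and a partition of the legs into groups. Each leg now has a closed ball centered at s_j. Skip the choice if these balls do not cover W.

   - Assign each vertex of W to the group of a ball of smallest radius containing it. Let W_G be the set assigned to group G.
   - Apply 𝒜 to each nonempty W_G, and open the tour into a sequence.
   - Enumerate all divisions of these sequences into consecutive, possibly empty, blocks. There is one block for each salesman owning a leg in the group.
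   - Route one such leg of each salesman through his block. Let all other legs use their direct edges. Record the solution.

2. **Cut step.** Enumerate all nonempty A ⊆ V with |A| ≤ 2K. Order V by distance to A, and let V_a consist of its first a vertices.

   For 0 ≤ a ≤ N and every multiset 𝓜 of at most m + K legs, compute a list T(a,𝓜) of solutions of (W ∩ V_a,𝓜).

   - T(0,∅) contains the empty solution. All other lists T(0,𝓜) are empty.
   - For a ≥ 1, enumerate b < a and all refinements (𝓜′,𝓜″) of 𝓜 with at most K bridges and |𝓜′| ≤ m + K.
   - Concatenate every member of T(b,𝓜′) with every member of *approx*(W ∩ (V_a ∖ V_b),𝓜″,d−1). Trim the collection of all these results to obtain T(a,𝓜).

   Record the solutions in T(N,𝓛).

3. Trim the recorded solutions and return them.

We can now state the main result.

**Theorem III.1:** Let the costs be symmetric and satisfy the triangle inequality, and fix 0 < ε ≤ 1.

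**(a)** For a task with m legs, *approx*(W,𝓛,H) runs in time Λ^{(m+1)^{C(ε)}}, where C(ε) does not depend on the task. For every solution Q, its output contains a solution P with

ℓ_i(P) ≤ αℓ_i(Q) + εL(Q) for every i.

**(b)** For itinerary problems with a fixed total number of legs, one can compute in polynomial time a list with the following property. For every solution Q, it contains a solution P with

ℓ_i(P) ≤ (α + ε)ℓ_i(Q) for every i.

**Corollary III.2:** Fix p and ε > 0. Consider selecting at most p of arbitrarily many depots, with metric costs and with open routes, closed routes or terminals.

Let the objective Φ be a nonnegative, polynomial-time computable function of the selected depots and their vector x of route costs. Suppose Φ is nondecreasing in x and Φ(λx) ≤ λΦ(x) for λ ≥ 1. Then Φ has a deterministic polynomial-time (α + ε)-approximation. In particular, it has one with ratio strictly below 3/2.

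*Proof:* Enumerate the itineraries as in Section II, apply part (b), and return the best listed solution. For the last assertion, use [6] with ε < 10⁻³⁶. ∎

The corollary covers the longest route, the makespan with arbitrary speeds, and weighted sums with nonnegative depot charges. Part (b) also handles individual fuel limits: if they can all be met, the list contains a solution meeting them within a factor α + ε. The appendix shows that the dependence on α cannot be improved.

## IV. Proof of Theorem III.1

Fix a solution Q of a task with m ≥ 1 legs. Write ℓ_i, L and R for its loads, total cost and sum of radii.

**Proposition IV.1:** *(Bound on the tour step)* The tour step records a solution P with ℓ_i(P) ≤ αℓ_i + 10R for every i.

*Proof:* Choose the true radii ρ_j. Join two legs j and j′ with ρ_j ≤ ρ_{j′} if Q_{j′} has a vertex within distance ρ_j of s_j. Choose as groups the connected components of this graph.

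Suppose v ∈ W lies on Q_{j′}, and the algorithm assigns it using the ball of j. The ball of j′ also contains v, so ρ_j ≤ ρ_{j′}. Thus j and j′ are equal or joined. It follows that the walks of each group G cover W_G.

Let L_G, R_G and ℓ_{G,i} be the total cost, sum of radii and loads of these walks. Closing all of them costs at most R_G.

Take a spanning tree of G. For each tree edge jj′, connect the two closed walks by two copies of an edge of cost at most min(ρ_j,ρ_{j′}). Rooting the tree and charging each edge to its child bounds the added cost by 2R_G. The resulting multigraph is connected and Eulerian. Therefore the sequence computed for W_G costs at most α(L_G + 3R_G).

Give each salesman present in G the allowance α(ℓ_{G,i} + 3R_G). These allowances sum to at least the cost of the sequence. Lay the sequence along a line according to accumulated cost, and cover it by consecutive intervals of these lengths. This divides it into blocks whose internal costs are within their allowances.

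Joined legs satisfy c(s_j,s_{j′}) ≤ ρ_j + ρ_{j′}. Summing along a simple path in G shows that any two vertices on its walks are at distance at most 2R_G. Attaching a block to the two ends of a leg thus costs at most 4R_G. The direct edges cost at most R_G in total.

The load of i in G is consequently at most

αℓ_{G,i} + (3α + 5)R_G ≤ αℓ_{G,i} + 10R_G.

Summing over the groups proves the proposition. ∎

### A. Bound on the cost left to the recursion

For A ⊆ V, let X(τ) = {v : c(v,A) ≤ τ}. An edge *crosses* a set if exactly one of its ends belongs to it.

**Proposition IV.2:** If R > ηL, at least one of the following holds.

1. Some set of at most K edges of Q has cost at least γL.
2. There are a nonempty set A with |A| ≤ 2K and a set Θ of thresholds such that:
   - for each τ ∈ Θ, between 1 and K edges of Q cross X(τ);
   - the edges of Q crossing at least one of these sets have total cost at least γL.

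*Proof:* Since R > 0, we have L > 0. Put ρ = ηL/(2m), and call a walk *wide* if its radius is at least ρ. The radii of the wide walks sum to more than ηL/2.

Let q = ⌈log₄ m⌉ and define

r_h = ρ/(5·4^h) for h = 0,…,2q, and δ = r_{2q}.

Since 4^q < 4m, we have δ > ηL/(160m³). Hence

L/K < δ/4. (1)

Call an edge *long* if its cost exceeds δ. By (1), there are fewer than K long edges. If they cost at least γL, the first alternative holds. Assume from now on that they cost less.

*Choosing a scale.* Let ν(v,r) be the number of wide walks having a vertex within distance r of v. Call a vertex v on a wide walk *flat at r* if

ν(v,4r) ≤ 4ν(v,r).

The ratios ν(v,4r_h)/ν(v,r_h) are at least 1, and their product over h is at most m ≤ 4^q. Thus v is flat at no fewer than q + 1 of the 2q + 1 scales.

For a wide walk Q_j and t ∈ (0,ρ_j], let v(j,t) be its first vertex at distance at least t from s_j. Measure sets of pairs (j,t) by adding their lengths in t over all j. The total measure exceeds ηL/2.

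An edge is the one entering v(j,t) for a set of pairs of measure at most its cost. Discard the pairs whose entering edge is long. The remaining pairs have measure at least ηL/4 and satisfy

t ≤ c(s_j,v(j,t)) < t + δ. (2)

By averaging, there is a scale r = r_h at which the remaining pairs with a flat vertex have measure at least ηL/8.

*Choosing the centers.* Among the vertices of these pairs, choose a maximal set A with pairwise distances greater than 4r. Each of the vertices is within 4r of some a ∈ A.

Fix a and j. By (2), the remaining values of t with c(a,v(j,t)) ≤ 4r lie in an interval of length 8r + δ ≤ 9r. Set M = Σ_{a∈A} ν(a,r). Flatness gives

ηL/8 ≤ 9r Σ_{a∈A} ν(a,4r) ≤ 36rM.

Therefore

rM ≥ ηL/288 = 8γL. (3)

*Counting crossings.* Fix τ ∈ [r,3r/2]. The balls of radius τ about the vertices of A are disjoint. An edge between two of them costs more than r ≥ δ, so it is long. By (3), there are at most γL/r ≤ M/8 such edges.

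There are M pairs consisting of a center a and a wide walk that comes within r of a. The walk cannot stay in the ball of radius τ about a, because its radius is at least 5r > 2τ. So each pair supplies an edge crossing that ball.

Edges between two balls account for at most M/4 pairs. Every other supplied edge crosses X(τ) and accounts for one pair. If z(τ) denotes the number of edges crossing X(τ), then z(τ) ≥ M/2 throughout [r,3r/2].

By the triangle inequality, an edge crosses X(τ) for a set of thresholds of measure at most its cost. Hence ∫z(τ)dτ ≤ L. By (1), the thresholds with z(τ) > K have measure less than r/4. The set

Θ = {τ ∈ [r,3r/2] : z(τ) ≤ K}

therefore has measure at least r/4. The edges crossing some X(τ) with τ ∈ Θ cost at least

∫_Θ z(τ)dτ ≥ Mr/8 ≥ γL.

Finally, Θ is nonempty, so |A| ≤ M ≤ 2K. ∎

**Proposition IV.3:** Put

e_d = max{10η, 3(1−γ)^d} and κ_d = (1+θ)^{(N+1)d}.

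For every task and every solution Q, *approx*(W,𝓛,d) returns a solution P with

ℓ_i(P) ≤ κ_d(αℓ_i + e_d L) for every i.

*Proof:* Tasks without legs are immediate. We use induction on d, with Proposition II.1 giving the case d = 0.

Let d ≥ 1. If R ≤ ηL, apply Proposition IV.1 and allow for the final trimming. Otherwise apply Proposition IV.2.

In its first alternative, use the specified edges as bridges. Take a = N and b = 0, and put all the remaining pieces of Q in 𝓜″. These pieces cover W and cost at most (1−γ)L. By induction, and since α ≥ 1, one concatenated solution has loads at most

κ_{d−1}(αℓ_i + e_{d−1}(1−γ)L). (4)

Two trimmings follow.

In the second alternative, consider the iteration for A. List the distinct sets X(τ), τ ∈ Θ, together with ∅ and V, as

∅ = X₀ ⊂ X₁ ⊂ ⋯ ⊂ X_f = V.

Each is a prefix of the ordering, and f ≤ N.

Let 𝓜_g consist of the legs given by the maximal subwalks of Q inside X_g, including subwalks with one vertex. At most K edges cross X_g, so |𝓜_g| ≤ m + K. Also 𝓜₀ = ∅ and 𝓜_f = 𝓛.

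Refine 𝓜_g by taking as bridges the edges of its subwalks that cross X_{g−1}. There are at most K of them. The pieces inside X_{g−1} give exactly 𝓜_{g−1}. The other pieces cover W ∩ (X_g ∖ X_{g−1}), so the induction hypothesis applies to the corresponding recursive call.

Follow these transitions for g = 1,…,f. Each edge of Q crossing some X_g is used as a bridge exactly once, at the first g for which both its ends lie in X_g. Every other edge belongs to the comparison solution of exactly one recursive call. Those comparison solutions together cost at most (1−γ)L.

Summing their bounds and the bridge costs again gives (4), apart from one trimming per transition and the final trimming.

In either alternative, trimming loses at most a factor (1+θ)^{N+1}. Since (1−γ)e_{d−1} ≤ e_d, the induction is complete. ∎

*Proof of part (a):* Our parameters give e_H = 10η and κ_H ≤ exp(η) ≤ 1 + 2η. Since ℓ_i ≤ L and α ≤ 3/2,

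ℓ_i(P) ≤ αℓ_i + 3ηL + 10η(1+2η)L ≤ αℓ_i + εL.

For the running time, let B = 1300/η. A call with m′ legs makes calls with at most B(m′)³ legs. Thus all leg counts are at most

μ = (Bm)^{3^H}.

We may assume p ≤ m by omitting salesmen without legs. Every computed load is at most (N+μ) max c(u,v), and trimming retains one solution per p-tuple of intervals. All lists and enumerations in one call therefore have size Λ^{O(μ²)}.

The recursion has depth H, so the total time is Λ^{O(Hμ²)}. As B and H depend only on ε, this has the stated form. ∎

### B. Removing the additive term

*Proof of part (b):* Set

ζ = ε/(24p) and ε′ = εζ^p/(4p).

Enumerate a set of *active* salesmen, a partition of them into ordered classes, and a radius for each active salesman. Each radius is a distance from his start to some vertex, and defines a closed ball about that start.

Skip choices whose balls do not cover W. Otherwise, assign each vertex of W to the lowest class with a ball containing it. Apply part (a), with error ε′, to each class and its assigned vertices. Inactive salesmen follow their itineraries by direct edges. Output all combinations of the resulting solutions. For a fixed number of legs, this takes polynomial time.

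To analyze the algorithm, order the loads of Q as ℓ₁ ≥ ⋯ ≥ ℓ_p. Start a new, lower class whenever ℓ_{i+1} < ζℓ_i. Initially all salesmen are active.

Repeat the following operation while it is possible. Suppose the current route of an active salesman i enters the ball of an active salesman j in a lower class. Here that ball has the radius of j's current route. Insert j's entire route into i's route as a closed detour, and make j inactive.

The detour costs at most the current cost of j's route plus three times its radius. This is at most four times that cost. The active routes continue to cover W and to respect their itineraries.

There are fewer than p operations. As long as all active routes cost at most twice their original loads, each operation adds at most 8ℓ_j ≤ 8ζℓ_i. By induction, every active route always costs at most

(1 + 8pζ)ℓ_i = (1 + ε/3)ℓ_i ≤ 2ℓ_i. (5)

Consider the algorithm's choice of the final active salesmen, their classes and their radii. Each v ∈ W lies on the route of some active salesman i, and therefore in his ball. It lies in no active ball of a lower class, since otherwise another operation would be possible. So v is assigned to the class of i.

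The modified routes thus solve every class task. By (5) and the definition of the classes, the total modified cost in the class of i is at most 2pζ^{−p}ℓ_i. This includes the class of zero loads, if there is one.

Part (a) therefore gives every active salesman a load at most

α(1 + ε/3)ℓ_i + 2pζ^{−p}ε′ℓ_i ≤ (α + ε)ℓ_i.

An inactive salesman pays at most his original load, by the triangle inequality. ∎

## V. Total cost of the GMDHPP for larger fleets

Assigning all legs to one owner in Theorem III.1(a) gives the ratio α + ε for total cost. For fixed ε, this takes quasi-polynomial time when p is polylogarithmic in Λ. At the ratio 3/2 + ε, we can remove p from the exponent of Λ.

The proof combines Hoogeveen's free end [5] with auxiliary edges as in [14]. We use the polynomial-time algorithms for assignment, weighted matroid intersection and minimum cost T-joins [12]. A T-join is an edge set whose odd-degree vertices are exactly T. As in [10], distinct input vertices have positive distance.

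**Theorem V.1:** For metric costs and 0 < ε ≤ 1, the GMDHPP has a deterministic (3/2 + ε)-approximation with running time (2p/ε)^{O(p/ε)}Λ^{O(1)}, for any number of depots. For fixed ε, this is polynomial when p = O(log Λ/log log Λ).

*Proof:* Write OPT = C_D + C_U, where C_D is the cost of the depot edges in an optimal solution. By trying powers of two, assume we know G with OPT ≤ G ≤ 2OPT. Set

ξ = ε/22, δ = ξG/p and σ = ξδ.

Compute a maximal set Y of destinations with pairwise distances greater than σ. Each destination is within σ of Y. The optimal paths show that |Y| ≤ p + p/ξ², so we skip any G for which this fails.

Guess the number q ≤ p of paths. For each path, guess vertices a_i,b_i ∈ Y within σ of its first and last destinations. For each optimal edge between destinations of cost greater than δ, guess vertices of Y within σ of its ends. Call the edge joining them *prescribed*. There are at most p/ξ such edges, so the number of guesses is as claimed.

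Use a fresh copy of a vertex for each of its guessed occurrences. Remove the depots from the optimal paths and insert these copies. This gives disjoint a_i–b_i paths P′ covering all destinations and copies, with

c(P′) ≤ C_U + 2pσ + 4pσ/ξ ≤ C_U + 6ξG.

Every edge of P′ is prescribed or costs at most δ.

Find a minimum cost spanning forest F such that

- it contains the prescribed edges, and its other edges cost at most δ;
- each tree contains exactly one a-vertex and exactly one b-vertex.

This is a common base problem for two graphic matroids, obtained by identifying the a-vertices and the b-vertices respectively. Since P′ is feasible, c(F) ≤ c(P′).

For each tree, introduce a *virtual* edge of cost zero between its a-vertex and b-vertex. Let T be the set of odd-degree vertices of F. Compute a minimum cost T-join J, allowing both real and virtual edges.

The paths P′ and the virtual edges form at most q disjoint cycles covering all vertices. Contract these cycles, and delete circuits from the image of F. At most q − 1 edges remain, and each costs at most δ, since prescribed edges lie within the cycles.

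After these edges are used, each cycle contains an even number of vertices whose parity still needs correction. Its alternating segments give two corrections, one of which costs at most half the cycle. Hence

c(J) ≤ c(P′)/2 + pδ.

Add the real edges of J to F. For each tree whose virtual edge belongs to J, take its a–b path. For every other tree, take the trivial walk at its a-vertex. Removing these walks leaves all degrees even. Every remaining component meets one of the walks, because each tree of F does. Insert Euler tours of the components into the walks.

Finally, assign distinct depots to the a-vertices at minimum cost. This costs at most C_D + pσ. After shortcutting, we have a GMDHPP solution of cost at most

C_D + pσ + (3/2)(C_U + 6ξG) + pδ ≤ (3/2)OPT + 11ξG ≤ (3/2 + ε)OPT.

Return the cheapest solution over all feasible guesses. ∎

## VI. Appendix

**Lemma VI.1:** For any fixed p ≥ 1, a polynomial-time β-approximation for the metric GMDHPP gives a polynomial-time (β + ε)-approximation for the metric TSP, for every fixed ε > 0.

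*Proof:* Glue h copies of a TSP instance at one vertex v, with distances between copies measured through v. Make v the only depot. Additional depots, if required, can be placed too far away to be used.

If the optimal tour costs τ, the algorithm returns a path of cost at most βhτ. Insert v whenever the path changes copies, at no cost. Every copy except possibly the last is now covered by closed walks through v. One copy therefore has a tour of cost at most βhτ/(h−1). Choose h sufficiently large. ∎

The same argument applies to the longest-route objective, since only one route is used.

**Lemma VI.2:** Proposition II.3 of [10] is false as stated.

*Proof:* That proposition says that, for an optimal pair of multipliers and forest, the Lagrangian dual value equals the sum of the dual values on the forest's trees.

Take p = 2, depots r and r′, and destinations a, b and b′. Use the shortest-path metric of the unit edges ra, ab, ab′ and b′r′. The paths (r,a,b) and (r′,b′) cost 3, and every feasible forest costs at least 3. Thus the dual value is 3. It is attained by zero multipliers and the forest {ra,ab,ab′}.

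On this forest's part {r,a,b,b′}, give a the multiplier 1 and all other vertices the multiplier 0. Every edge then has modified cost 2. The Lagrangian value is 3·2 − 2 = 4. The isolated depot contributes 0, so the two dual values sum to at least 4. ∎
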